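# Elliptic Operator Constraints in the Dubovitskii–Milyutin Formalism: One Equation, but Not Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halkin's separation theorem admits finitely many equality constraints which are continuous and are differentiable at a single point. We ask whether Dirichlet problems $\Delta u=Ay+r(x,y,u,\nabla u,D^2u)$ can be adjoined on the same terms. The remainder $r$ is assumed to be continuous, bounded, of higher order at the origin, and subject to a linear growth bound with a small constant. No Lipschitz or ellipticity condition is imposed on it. If the scalar equality constraints are weakly continuous in $u$, the theorem remains true for one such equation. Explicit examples show that it is false for two equations, and false for one if weak continuity is dropped. The positive part rests on an existence theorem: on a smooth bounded domain, the homogeneous Dirichlet problem for $\Delta u=g(x,u,\nabla u,D^2u)$ has a strong solution for every bounded continuous real function $g$.

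## 1. Introduction

Halkin (Ref. 1) brought equality constraints into the formalism of Dubovitskii and Milyutin (Ref. 2) at a very small cost in regularity. Each constraint has to be continuous near the optimal element and differentiable at that element only. Later multiplier rules for finitely many equalities use the same hypothesis (Refs. 3–4). A differential equation is an infinite system of equalities. Ref. 1 admits it only as an operator constraint, whose solution set must first be shown to have a $k$-convex approximation. The present paper examines how far a differential equation can be admitted under the hypothesis used for the scalar equalities.

The usual methods need a compact remainder, or else Lipschitz data and a regularity condition (see Ref. 5 for implicit ordinary differential equations). We consider Poisson equations whose remainder depends on the full Hessian. An example, with a small real parameter $y$, is
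$$\Delta u=y+y^2\sin(y^{-4}\partial_1\partial_2u).$$
Here the remainder is neither compact nor Lipschitz, and the equation changes type arbitrarily near the origin. Under the growth and weak continuity assumptions of Section 2, one equation of this kind can be adjoined to Halkin's theorem (Theorem 2.1). Two cannot, and weak continuity is needed even for one (Theorem 2.2). The second example also shows that the linearized equation need not be a $2$-convex approximation to the nonlinear one, so that it is not an admissible operator constraint in Ref. 1.

The main difficulty is to find any solution of the equation. The existence theorems known to us assume a small Lipschitz constant (Ref. 6), ellipticity (Ref. 7), dependence on second derivatives through the Laplacian or $p$-Laplacian alone (Ref. 8), or structural and compatibility conditions (Ref. 9). Theorem 2.3 assumes only continuity and a bounded distance from the Laplacian.

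Several ideas in its proof are borrowed. Baire category arguments with rank-one oscillations come from Refs. 9–10. Solving a monotone modification first and adding oscillations afterwards is a device from forward-backward diffusion (Ref. 11). The slicing in Lemma 4.1 follows Ref. 12, and the use of resolvents in the maximum norm follows Ref. 13. In our problem the monotone modifications are degenerate and their solutions have only measurable Hessians. The oscillations therefore create errors, which we control by the estimates of Aleksandrov and Lin.

## 2. Problem Statement and Theorems

A finite family of subsets $\Omega_i$ of a normed space $X$ is *separated* if there are continuous linear functionals $\omega_i$, not all zero, with $\sum\omega_i=0$ and $\omega_i\ge0$ on $\Omega_i$. We recall the three approximations of Ref. 1.

**Definition 2.1.** Let $S\subset X$, and let $\Omega\subset X$ be convex with $0\in\bar\Omega$.

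(a) $\Omega$ is an *interior convex approximation* to $S$ if it is open and, for each $a\in\Omega$, we have $\epsilon w\in S$ for all $w$ near $a$ and all small $\epsilon>0$, uniformly in $w$.

(b) $\Omega$ is a *tangent approximation* to $S$ if it is the kernel of a continuous linear functional $h\ne0$, and $S$ contains the zeros of a continuous function $\varphi$, defined on an open ball about $0$, such that $\varphi(\epsilon w)/\epsilon\to h(a)$ as $\epsilon\downarrow0$ and $w\to a$, for each $a\in X$.

(c) $\Omega$ is a *$k$-convex approximation* to $S$ if, for each simplex $\Sigma\subset\Omega$ with at most $k$ vertices and each $\sigma>0$, there are $\epsilon\in(0,\sigma)$ and a continuous $\zeta:\Sigma\to S$ with $|\zeta(a)/\epsilon-a|\le\sigma$ on $\Sigma$.

Fix a smooth bounded domain $D\subset R^d$, $d\ge2$, and an exponent $p\in(d,\infty)$. Write $ju=(u,\nabla u,D^2u)$, and give $W=W^{2,p}(D)\cap W_0^{1,p}(D)$ and its powers $W^n$ the norm $\|u\|=\|ju\|_{L^p}$. Let $C_p$ be the norm of $\Delta^{-1}:L^p(D;R^n)\to W^n$. Let $Y$ be any normed space, and put $X=Y\times W^n$, with the sum norm.

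**Definition 2.2.** An *elliptic constraint with $n$ equations* is a set
$$S_*=\{(y,u)\in X:\ \Delta u=Ay+r(x,y,ju)\ \text{a.e. in }D\}.$$
Here $A:Y\to C(\bar D;R^n)$ is linear and continuous. The function $r(x,y,j)$, $x\in\bar D$, is bounded and continuous and satisfies
$$r(x,y,j)=o(|y|+|j|)\quad\text{as }(y,j)\to0,\text{ uniformly in }x,\tag{1}$$
$$|r(x,y,j)|\le\kappa|j|+C|y|\quad\text{for some }C\text{ and some }\kappa<1/C_p.\tag{2}$$
Its *linearization* is $\Omega_*=\{(y,u):\Delta u=Ay\}$.

Near the origin, (2) follows from (1). We impose it globally because Hessians of elements of $W$ can be unbounded. It restricts the size of $r$, but not its difference quotients.

Consider the following hypotheses, in which $S_{m+1},\Omega_{m+1}\subset Y$ and the other sets lie in $X$.

(i) $S_{-\mu}\cap\dots\cap S_m\cap(S_{m+1}\times W^n)\cap S_*=\emptyset$, where $S_*$ is an elliptic constraint with $n$ equations.

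(ii) $\Omega_i$ is an interior convex approximation to $S_i$ when $-\mu\le i\le0$.

(iii) $\Omega_i$ is a tangent approximation to $S_i$, given by $\varphi_i$ and $h_i$, when $1\le i\le m$.

(iv) $\Omega_{m+1}$ is an $(m+1)$-convex approximation to $S_{m+1}$.

(v) Each $\varphi_i$ is sequentially continuous on its ball for norm convergence of $y$ and weak convergence of $u$.

Point values of $u$, and integrals of continuous functions of $(x,y,u,\nabla u)$, satisfy (v). The desired conclusion is the separation of
$$\{\Omega_{-\mu},\dots,\Omega_m,\ \Omega_{m+1}\times W^n,\ \Omega_*\}.\tag{3}$$

**Theorem 2.1.** If $n=1$ and (i)–(v) hold, then the family (3) is separated.

Halkin's theorem is the case in which $A=0$, $r=0$, and the other data do not involve $u$.

**Theorem 2.2.** For every $D$ and $p$ as above, there are examples of both of the following kinds in which (3) is not separated.

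(a) $n=2$, hypotheses (i)–(v) hold, and $\varphi_1$ is linear.

(b) $n=1$, hypotheses (i)–(iv) hold, and $\varphi_1$ is a continuous polynomial.

In both, $\mu=0$, $m=1$, and $S_2=\Omega_2=Y=R^2$. The remainder is Lipschitz, is bounded by a multiple of $|y|^2$, and depends on the unknown functions only through their trace-free Hessians.

For the existence theorem, let $\mathbb S$ be the space of symmetric $d\times d$ matrices, with the operator norm and the usual order. Put
$$K_R=\{u\in W:|\Delta u|\le R\text{ a.e.}\}.$$
This convex set is bounded in $W^{2,s}$ for every finite $s$ and is compact in $C^1(\bar D)$ (Ref. 14, Chapter 9). On it, the $L^2$, uniform, $C^1$, and weak $W^{2,p}$ topologies coincide. We always give it this topology.

**Theorem 2.3.** Let $P$ be a nonempty compact convex subset of a normed space. Let $F:\bar D\times P\times\mathbb S\to R$ and $\Phi:P\times K_B\to P$ be continuous, with $|F(x,q,M)-\operatorname{tr}M|\le B$. Then there exist $q\in P$ and $u\in K_B$ such that
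$$F(x,q,D^2u)=0\ \text{a.e.},\qquad q=\Phi(q,u).$$

Taking $P=K_B$ and $\Phi(q,u)=u$, we find that $\Delta u=g(x,u,\nabla u,D^2u)$ has a solution in $W$ for every bounded continuous $g$ on $\bar D\times R\times R^d\times\mathbb S$.

## 3. Properties of Monotone Equations

In this section and the next, $P$ is a compact metric space unless more is stated. The arguments $x,q$ are often omitted. We write $\psi$ for the solution in $W$ of $-\Delta\psi=1$, which is smooth and positive in $D$, and we put $K=K_{1+\max\psi}$. For $Z\in\mathbb S$, let $\lambda_\pm(Z)=\max\{0,\lambda_{\max}(\pm Z)\}$.

A continuous function $G$ on $\bar D\times P\times\mathbb S$ will be called *monotone* if it is nondecreasing and $d$-Lipschitz in $M$ and $|G-\operatorname{tr}M|\le1$. Such a function satisfies, with $s=0$,
$$s\operatorname{tr}Z-(1-s)d\lambda_-(Z)\le G(M+Z)-G(M)\le s\operatorname{tr}Z+(1-s)d\lambda_+(Z)\tag{4}$$
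for all $Z$. If (4) holds at $(x,q,M)$ for all $Z$ with some $s\in(0,1]$, we call $G$ *$s$-strict* at that point. A convex combination of monotone functions which gives weight $\lambda$ to an $s$-strict one is $\lambda s$-strict.

The outer members of (4) are the extreme values of $\operatorname{tr}(QZ)$ over the convex set of matrices $Q\ge sI$ with $\operatorname{tr}Q\le d$. Let $\nu_s(Z)$ be the minimum of $|\operatorname{tr}(QZ)|$ over this set. The function $\nu_s$ is positively homogeneous and $d$-Lipschitz. At an $s$-strict point,
$$\nu_s(Z)\le|G(M+Z)-G(M)|.\tag{5}$$

**Lemma 3.1.** If $v\in K_R$ and $\max v\ge2c>0$, then the set where $v>c$ and $D^2v$ is negative definite has measure at least $(c/CR)^d$, where $C$ depends only on $D$.

**Proof.** For a subdomain $D'\subset D$ and a smooth $v$, Aleksandrov's estimate (Ref. 14, Lemma 9.2) gives
$$\sup_{D'}v\le\sup_{\partial D'}v+C\Big(\int_{D'\cap\{D^2v<0\}}|\det D^2v|\Big)^{1/d}.$$
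The integrand, extended by zero, is a continuous function of the Hessian with growth of order $d$. The estimate thus passes to $W$ by approximation. Apply it on a component of $\{v>c\}$ containing a maximum point, and note that $|\det D^2v|\le R^d$ where $D^2v<0$. ∎

**Lemma 3.2.** (a) If $G$ is monotone and $q\in P$, then the equation $G(x,q,D^2u)=u$ a.e. has exactly one solution $U_G(q)$ in $K$. The map $U_G:P\to K$ is continuous.

(b) Let $G_k$ be monotone, $q_k\in P$, and $u_k\in K_R$. If $G_k(x,q_k,D^2u_k)-u_k\to0$ in measure, then $u_k-U_{G_k}(q_k)\to0$ uniformly.

**Proof.** For existence, fix $q$ and put
$$\tilde G_k(x,M)=\min_{x'\in\bar D}\{G(x',q,M)+k|x-x'|\}.$$
These functions are monotone, are $k$-Lipschitz in $x$ uniformly in $M$, and converge locally uniformly to $G$. The equation $u-\tilde G_k(x,D^2u)=0$ therefore satisfies the comparison principle for viscosity solutions (Ref. 15, Theorem 3.3). It has the subsolution $-\psi$ and the supersolution $\psi$, so Perron's method (Ref. 15, Theorem 4.1) gives a continuous viscosity solution between them.

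This solution satisfies $|\Delta u|\le1+\max\psi$ in the viscosity sense, hence in distributions, and so belongs to $K$. A subsequence converges in $K$ to a viscosity solution of $G(D^2u)=u$. Since $p>d$, the limit is twice differentiable a.e., and it solves the equation a.e.

To prove (b), let $U_k\in K$ be any solution for $(G_k,q_k)$. Suppose that $\max(u_k-U_k)\ge2c>0$ along a subsequence. By Lemma 3.1 and monotonicity,
$$G_k(D^2u_k)-u_k\le U_k-u_k<-c$$
on sets whose measures are bounded below. This contradicts the hypothesis. The difference $U_k-u_k$ is treated in the same way.

Constant sequences now give uniqueness. Taking $G_k=G$, $q_k\to q$, and $u_k=U_G(q)$ gives continuity. ∎

**Lemma 3.3.** Let $v_k\in K_R$ tend to zero uniformly, let $E\subset D$ be measurable, and let $s>0$. If $\nu_s(D^2v_k)\to0$ in measure on $E$, then $D^2v_k\to0$ in measure on $E$.

**Proof.** Lin's theorem (Ref. 16) states the following. If $Q(x)$ is measurable on a ball and $sI\le Q\le dI$, then every smooth $v$ vanishing on the boundary satisfies
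$$\|D^2v\|_{L^\gamma}\le C\|\operatorname{tr}(QD^2v)\|_{L^d},$$
where $\gamma>0$ and $C$ depend only on $s$, $d$, and the ball. We may take $\gamma\le1$. Choosing $Q(x)$ measurably as a minimizer in the definition of $\nu_s$, we get
$$\|D^2v\|_{L^\gamma}\le C\|\nu_s(D^2v)\|_{L^d}$$
for $v\in C_c^\infty(D)$. By approximation, this holds for all compactly supported $v\in W$.

We may assume that $E$ is compact. Given $\tau>0$, take $\chi\in C_c^\infty(D;[0,1])$ equal to $1$ near $E$, with $|\operatorname{supp}\chi\setminus E|<\tau$. Then
$$\nu_s(D^2(\chi v_k))\le\chi\,\nu_s(D^2v_k)+C_\chi\|v_k\|_{C^1}.$$
The last term tends to zero. The functions $\nu_s(D^2v_k)$ are bounded in $L^p$, so they tend to zero in $L^d(E)$. Hölder's inequality on the rest of the support gives
$$\limsup\|D^2v_k\|_{L^\gamma(E)}\le C\tau^{1/d-1/p}.$$
Let $\tau\to0$. ∎

We write $\operatorname{med}$ for the middle one of three numbers.

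**Lemma 3.4.** Let $G^-\le G^+$ be monotone, and let $\tau(x,q)$ be continuous. Then $G=\operatorname{med}(G^-,\operatorname{tr}M-\tau,G^+)$ is monotone. If $b>0$, it is $b/(2+b)$-strict at every point where
$$G^-+b\le\operatorname{tr}M-\tau\le G^+-b.$$

**Proof.** The first assertion is immediate. At a point of the stated kind, $G(M)=\operatorname{tr}M-\tau$. Hence $G(M+Z)-G(M)$ is at least the smaller of $\operatorname{tr}Z$ and $G^+(M+Z)-G(M)$.

The first of these is at least the left member of (4). The second is at least $b-d\lambda_-(Z)$, and also at least $\operatorname{tr}Z-2$. Averaging these two bounds with weights $1-s$ and $s=b/(2+b)$ gives the left member of (4). The upper bound is symmetric. ∎

## 4. Some Consequences of the Baire Theorem

We first construct oscillations which depend continuously on a parameter.

**Lemma 4.1.** Let $O_0,\dots,O_l$ be an open cover of $\bar D\times P$, let $\xi_0,\dots,\xi_l\in R^d$ have length at most $1$, and let $\epsilon>0$. There is a continuous $w:P\to C^2(\bar D)$ such that, for every $q$:

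(a) $w(q)$ vanishes near $\partial D$, $|w(q)|\le\epsilon$, and $|D^2w(q)|\le2$;

(b) for all $x$ outside a set of measure at most $\epsilon$, there is an index $i$ with $(x,q)\in O_i$ such that $D^2w(q)(x)$ is within $\epsilon$ of one of the matrices $\pm\xi_i\otimes\xi_i$.

**Proof.** Take finitely many disjoint open cubes $I\subset D$ which cover all but measure $\epsilon/3$ of $D$, and a finite partition of unity $(\pi_j)$ on $P$. If the cubes and the supports are small, each $I\times\operatorname{supp}\pi_j$ lies in some $O_{i(I,j)}$.

Let $t_I:I\to(0,1)$ be the normalized first coordinate, and put $\Theta_j=\pi_1+\dots+\pi_j$, $\Theta_0=0$. Take a smooth $\beta:R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and cutoffs $\chi_I\in C_c^\infty(I;[0,1])$. Define
$$b_{I,j}(x,q)=\chi_I(x)\,\beta\Big(\frac{t_I(x)-\Theta_{j-1}(q)}{\rho}\Big)\beta\Big(\frac{\Theta_j(q)-t_I(x)}{\rho}\Big).$$
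At each point at most one of these functions is nonzero, and $b_{I,j}\ne0$ implies $\pi_j(q)>0$. Choose $\chi_I$ and $\rho>0$ so that, for every $q$, one of them equals $1$ outside a set of measure at most $2\epsilon/3$.

Let $\vartheta$ be smooth and periodic, with $|\vartheta''|\le1$, and with $|\vartheta''|=1$ outside a sufficiently small fraction of a period. Put
$$w(q)(x)=L^{-2}\sum_{I,j}b_{I,j}(x,q)\,\vartheta(L\,\xi_{i(I,j)}\cdot x).$$
As $L\to\infty$, its Hessian differs by $O(1/L)$, uniformly in $(x,q)$, from
$$\sum_{I,j}b_{I,j}\,\vartheta''(L\,\xi_{i(I,j)}\cdot x)\,\xi_{i(I,j)}\otimes\xi_{i(I,j)}.$$
For large $L$, the set where $|\vartheta''(L\xi_i\cdot x)|<1$ for some $\xi_i\ne0$ has measure less than $\epsilon/3$. Both assertions follow. ∎

The next lemma is the main step. Its function $F$ need not be monotone.

**Lemma 4.2.** Let $F$ be continuous on $\bar D\times P\times\mathbb S$ and $d$-Lipschitz in $M$, with $F-\operatorname{tr}M$ bounded. Then, for some $R$, there is a continuous $U:P\to K_R$ such that
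$$F(x,q,D^2U(q))=U(q)\quad\text{a.e., for every }q\in P.$$

**Proof.** After replacing $F(M)$ by $F(cM)/c$, we may assume $|F-\operatorname{tr}M|\le1$. Define
$$F^-(M)=\inf_{N\ge M}F(N),\qquad F^+(M)=\sup_{N\le M}F(N),\qquad F_\theta=(1-\theta)F^-+\theta F^+.$$
Only matrices with $|N-M|\le2$ matter in the two extrema. It follows that $F^\pm$ are continuous and monotone, and $F^-\le F\le F^+$.

Let $\mathcal G$ be the convex set of monotone functions $G$ such that $F_\theta\le G\le F_{1-\theta}$ for some $\theta\in(0,1/2]$. Let $\mathcal U$ be the closure of $\{U_G:G\in\mathcal G\}$ in $C(P,K)$, with the uniform metric. This is a nonempty complete metric space.

Call $(q_0,u_0)\in P\times K$ *bad* if $F(x,q_0,D^2u_0)\ne u_0$ on a set of positive measure. For $\eta>0$, put
$$\mathcal N=\{(q,u)\in P\times K:\ \operatorname{dist}(q,q_0)\le\eta,\ \|D^2u-D^2u_0\|_{L^1}\le\eta\}.$$
We shall prove the following claim.

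*For each bad pair, $\eta$ can be chosen so that the maps whose graphs miss $\mathcal N$ form a dense open subset of $\mathcal U$.*

The claim implies the lemma. Indeed, $P\times K$ is separable when $K$ is metrized by the $L^1$ distance of Hessians, and $\mathcal N$ is a neighborhood of its center in that metric. Countably many of the sets $\mathcal N$ therefore cover all bad pairs. By the Baire theorem, some $U\in\mathcal U$ has no bad pair on its graph.

The set $\mathcal N$ is compact in the original topology of $P\times K$, since the $L^1$ norm is weakly lower semicontinuous. This proves openness. We prove density in five steps.

*Step 1. Choice of $\eta$.* Choose $\delta,T,\alpha>0$ such that the set
$$E(q,u)=\{x:\ |F(x,q,D^2u)-u|>\delta,\ |D^2u|<T\}$$
has measure greater than $\alpha$ at $(q_0,u_0)$. By Fatou's lemma, applied along a.e. convergent subsequences, $|E(q,u)|\ge\alpha$ throughout $\mathcal N$ if $\eta$ is small. Put $\ell=\delta/2d$, and require also
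$$2\eta<\alpha\ell.\tag{6}$$
These numbers now remain fixed.

*Step 2. Directions of oscillation.* Enumerate the rationals as $\tau_1,\tau_2,\dots$, and put
$$H=\sum_j2^{-j}\operatorname{med}(F_{1/3},\operatorname{tr}M-\tau_j,F_{2/3})\in\mathcal G.$$
By Lemma 3.4, every point where $F^-<F^+$ has a neighborhood on which $H$ is $s$-strict for some $s>0$.

By Lemma 3.2(b), the maps $U_G$ with $G=(1-\lambda)G^0+\lambda H$, $G^0\in\mathcal G$, $0<\lambda<1$, are dense in $\mathcal U$. Fix such a $G$. It suffices to approximate $U_G$. Write $\bar u(x,q)=U_G(q)(x)$, and consider the compact set
$$\Gamma=\{(x,q,M):\ |M|\le T,\ G=\bar u,\ |F-\bar u|\ge\delta\}.$$

Each point of $\Gamma$ admits a unit vector $\xi$ such that
$$F^-(M+t\,\xi\otimes\xi)<\bar u<F^+(M+t\,\xi\otimes\xi)\qquad(|t|\le\ell).\tag{7}$$
Suppose, for instance, that $F(M)\ge\bar u+\delta$. The right inequality follows from the Lipschitz bound, for any $\xi$. Since $F_\theta(M)\le\bar u<F^+(M)$ for some $\theta>0$, we have $F^-(M)<\bar u$. Thus $F(N)<\bar u$ for some $N\ge M$, and necessarily $|N-M|>\ell$. If $\xi$ is an eigenvector for the largest eigenvalue of $N-M$, then $M+t\,\xi\otimes\xi\le N$, which gives the left inequality. The case $F(M)\le\bar u-\delta$ is symmetric.

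In particular, $F^-<F^+$ on $\Gamma$. Hence $G$ is $s$-strict on a neighborhood of $\Gamma$, for a fixed $s>0$.

By (7) and compactness, there are open sets $V_1,\dots,V_l$ covering $\Gamma$, unit vectors $\xi_1,\dots,\xi_l$, and small numbers $b,\theta>0$ such that $F_\theta\le G\le F_{1-\theta}$ everywhere and
$$F_\theta(M+t\,\xi_i\otimes\xi_i)+2b\le\bar u\le F_{1-\theta}(M+t\,\xi_i\otimes\xi_i)-2b\tag{8}$$
for $(x,q,M)\in V_i$ and $|t|\le\ell$. Complete the $V_i$ to a cover of $\bar D\times P\times\mathbb S$ by an open set $V_0$ whose closure misses $\Gamma$. Put $\xi_0=0$.

*Step 3. Smooth approximate solutions.* The function $G^{(k)}=(1-1/k)G+(1/k)\operatorname{tr}M$ is $(1/k)$-strict everywhere and differs from $G$ by at most $1/k$. By (5) and Lemmas 3.2–3.3, the Hessian of $U_{G^{(k)}}(q)$ depends continuously on $q$ in measure. It is bounded in $L^{2p}$, so $U_{G^{(k)}}$ is continuous for the norm of $W$.

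Extend its Laplacian by zero, mollify, and solve the Dirichlet problem again. This operation preserves $K$ and converges to the identity uniformly on compact subsets of $W$. We obtain continuous maps $\tilde u_k:P\to C^2(\bar D)$, with values in $K$, such that
$$\sup_q\|G(x,q,D^2\tilde u_k(q))-\tilde u_k(q)\|_{L^1}\to0.\tag{9}$$
By Lemma 3.2(b), $\tilde u_k\to\bar u$ uniformly in $(x,q)$.

*Step 4. New equations.* Apply Lemma 4.1, with $\epsilon=1/k$, to the vectors $\xi_i$ and the sets
$$O_i=\{(x,q):(x,q,D^2\tilde u_k(q)(x))\in V_i\}.$$
Denote the resulting map by $w_k$, and put
$$v_k=\tilde u_k+\ell w_k,\qquad G_k=\operatorname{med}(F_\theta,\ \operatorname{tr}M-\Delta v_k+\bar u,\ F_{1-\theta})\in\mathcal G.$$
The functions $v_k(q)$ lie in a fixed $K_R$, and $v_k\to\bar u$ uniformly.

Let $k$ be large, let $x$ lie outside the exceptional set of Lemma 4.1, and let $i$ be the index provided there. If $i\ge1$, then (8) and Lemma 3.4 give
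$$G_k(D^2v_k)=\bar u,\qquad G_k\text{ is }s'\text{-strict at }D^2v_k,\qquad s'=b/(2+b).\tag{10}$$
If $i=0$, we use that $G_k(D^2v_k)$ is the point of $[F_\theta(D^2v_k),F_{1-\theta}(D^2v_k)]$ nearest to $\bar u$. This interval contains $G(D^2v_k)$, so
$$|G_k(D^2v_k)-\bar u|\le|G(D^2\tilde u_k)-\bar u|+d\ell/k.$$
Together with (9), this shows that $G_k(D^2v_k)-v_k\to0$ in measure, uniformly in $q$. By Lemma 3.2(b), $U_{G_k}\to U_G$ in $\mathcal U$.

*Step 5. The new graphs miss $\mathcal N$.* Suppose that, along a subsequence, $(q_k,u_k)\in\mathcal N$ with $u_k=U_{G_k}(q_k)$ and $q_k\to q$. Then $u_k\to u=U_G(q)$ and $(q,u)\in\mathcal N$. The set $E=E(q,u)$ has measure at least $\alpha$, and $(x,q,D^2u(x))\in\Gamma$ for almost every $x\in E$. From now on, $\tilde u_k$, $v_k$, and $w_k$ are evaluated at $q_k$.

Since $G$ is $s$-strict near $\Gamma$, inequality (5) gives, on $E$ and for large $k$,
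$$\nu_s(D^2\tilde u_k-D^2u)\le|G(x,q_k,D^2\tilde u_k)-G(x,q_k,D^2u)|.$$
The right side tends to zero in measure by (9). Lemma 3.3 shows that $D^2\tilde u_k\to D^2u$ in measure on $E$.

The closure of $V_0$ misses $\Gamma$. Outside subsets of $E$ whose measures tend to zero, the index in Step 4 is therefore nonzero. Consequently $|D^2w_k|\to1$ in measure on $E$. Outside the same subsets, (5) and (10) give
$$\nu_{s'}(D^2u_k-D^2v_k)\le|u_k-\bar u(\cdot,q_k)|\to0.$$
A second application of Lemma 3.3 shows that $D^2u_k-D^2v_k\to0$ in measure on $E$.

It follows that $|D^2u_k-D^2u|\to\ell$ in measure on $E$, whence
$$\liminf\|D^2u_k-D^2u\|_{L^1}\ge\alpha\ell.$$
Both pairs belong to $\mathcal N$, so this norm is at most $2\eta$, contrary to (6). The claim is proved. ∎

**Proof of Theorem 2.3.** We first make $F$ Lipschitz without changing its zeros. For a continuous $f\ge0$ on $\bar D\times P\times\mathbb S$, put
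$$\hat f(M)=\inf_N\{f(N)+d|M-N|\}.$$
This function is jointly continuous, is $d$-Lipschitz in $M$, and has the same zeros as $f$. Let $f_\pm=\max\{\pm F,0\}$ and $\tilde F=\hat f_+-\hat f_-$. Then $\tilde F$ has the same sign as $F$. It is $d$-Lipschitz because $\hat f_+\hat f_-=0$. Each $f_\pm$ lies between the $d$-Lipschitz functions $\max\{\pm\operatorname{tr}M-B,0\}$ and $\max\{\pm\operatorname{tr}M+B,0\}$. So does $\hat f_\pm$, and hence $|\tilde F-\operatorname{tr}M|\le B$.

Put $R=B(1+2\max\psi)$ and $\mathcal Z=\{z\in K_R:|z|\le B\psi\}$. Lemma 4.2, with parameter space $P\times\mathcal Z$, gives a continuous family of solutions $u=U(q,z)$ of
$$\tilde F(x,q,D^2u)+z=u.$$
They satisfy
$$|-\Delta u+u|\le B+B\psi=(-\Delta+1)(B\psi).$$
The maximum principle gives $|u|\le B\psi$, and then $u\in\mathcal Z$.

Let $\Pi$ be the $L^2$ nearest-point map onto $K_B$. By Schauder's theorem, the map
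$$(q,z)\mapsto\big(\Phi(q,\Pi z),\,U(q,z)\big)$$
has a fixed point in $P\times\mathcal Z$. At that point $u=z$, so $F(x,q,D^2u)=0$. Hence $u\in K_B$ and $\Pi z=u$. ∎

## 5. Proof of Theorem 2.1

Put $u_y=\Delta^{-1}Ay$ and $Jy=(y,u_y)$, so that $\Omega_*=J(Y)$.

**Lemma 5.1.** As $y\to0$, we have $\|u-u_y\|=o(|y|)$, uniformly over $(y,u)\in S_*$.

**Proof.** Let $\sigma>0$ be small. Choose $\rho>0$ such that $|r|\le\sigma(|y|+|j|)$ when $|y|+|j|\le\rho$. Put $e=|j(u-u_y)|$ and $b=|y|+|ju_y|$.

Where $b+e\le\rho$, we have $|r|\le\sigma(b+e)$. Elsewhere, (2) gives $|r|\le\kappa e+C'b$, and either $C'b\le\sigma e$ or $b>\rho/(1+C'/\sigma)$. In all cases,
$$|r(x,y,ju)|\le(\kappa+\sigma)e+\sigma b+C_\sigma b^2.$$
Since $\|b\|_{L^{2p}}\le C|y|$, we obtain
$$\big(1-(\kappa+\sigma)C_p\big)\|u-u_y\|\le C\sigma|y|+C'_\sigma|y|^2.$$
As $\kappa C_p<1$, the lemma follows. ∎

Suppose that (3) is not separated. Then neither is $\{\Omega_{-\mu},\dots,\Omega_m,J(\Omega_{m+1})\}$. Indeed, a functional $\omega\ge0$ on the last set is the sum of $(y,u)\mapsto\omega(Jy)$, which is nonnegative on $\Omega_{m+1}\times W$, and a functional vanishing on $\Omega_*$.

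Put $h=(h_1,\dots,h_m)$, $\varphi=(\varphi_1,\dots,\varphi_m)$, and
$$\Omega=\Omega_{-\mu}\cap\dots\cap\Omega_0\cap J(\Omega_{m+1}).$$
We use two facts about finitely many convex sets which have $0$ in their closures and all but one of which are open (Ref. 1, Lemmas 4.2–4.3). If their intersection is empty, they are separated. If it is nonempty, a continuous linear functional nonnegative on it is a sum of such functionals nonnegative on the individual sets.

The first fact shows that $\Omega\ne\emptyset$. By the second, a vector $\lambda\ne0$ with $\lambda\cdot h\ge0$ on $\Omega$ would give a separation, with $\omega_i=-\lambda_ih_i$ for $1\le i\le m$. Hence $0\in\operatorname{int}h(\Omega)$.

We can thus choose a simplex $\Sigma\subset\Omega_{m+1}$ with $m+1$ vertices such that $J(\Sigma)\subset\Omega$ and $T=hJ$ maps $\Sigma$ bijectively onto a simplex containing $0$ in its interior. If $m=0$, then $\Sigma$ is a point. Let $\Pi$ be the nearest-point map of $R^m$ onto $T(\Sigma)$.

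Let $\rho$ be the smallest radius of the balls on which the $\varphi_i$ are defined, or $1$ if $m=0$. For small $\sigma$, take $\epsilon$ and $\zeta:\Sigma\to S_{m+1}$ as in Definition 2.1(c), so that $|\zeta|<\rho/2$. Let $B$ bound $|A\zeta(a)|+|r|$. By (v), the function $\varphi(\zeta(a),u)$ is continuous on the closed subset $\{\|u\|\le\rho/2\}$ of $\Sigma\times K_B$. Extend it to a continuous function $\tilde\varphi$ on $\Sigma\times K_B$.

Apply Theorem 2.3 with $P=\Sigma\times K_B$ and
$$F(x,(a,v),M)=\operatorname{tr}M-(A\zeta(a))(x)-r(x,\zeta(a),v(x),\nabla v(x),M),$$
$$\Phi((a,v),u)=\big(T^{-1}\Pi(Ta-\tilde\varphi(a,u)/\epsilon),\ u\big).$$
We obtain $a\in\Sigma$ and $w=(\zeta(a),u)\in S_*\cap(S_{m+1}\times W)$ such that
$$Ta=\Pi(Ta-\tilde\varphi(a,u)/\epsilon).\tag{11}$$

By Lemma 5.1, $|w/\epsilon-Ja|\to0$ as $\sigma\to0$. Since $J(\Sigma)$ is compact, Definition 2.1(a) gives $w\in S_i$ for all $i\le0$ when $\sigma$ is small. We then also have $\tilde\varphi(a,u)=\varphi(w)$, and $Ta-\varphi(w)/\epsilon\to0$ by Definition 2.1(b). Near $0$ the map $\Pi$ is the identity, so (11) gives $\varphi(w)=0$. The point $w$ belongs to every set in (i), a contradiction. ∎

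## 6. Proof of Theorem 2.2

Both examples use an equation whose unique solution depends continuously on $y$ in $C^1$, but not in $W$.

Fix a nonzero $\chi\in C_c^\infty(D)$, write $\Box=\partial_1^2-\partial_2^2$, and put
$$e_t(x)=t^2\chi(x)\cos(x_1/t)\quad(0<t\le1),\qquad e_0=0.$$
Multiplying $\chi$ by a small constant, we may assume $|\Delta e_t|\le1$ and $|\Box e_t|\le1$. The function
$$f(x,t)=\partial_2^2e_t(x)=t^2\,\partial_2^2\chi(x)\cos(x_1/t),\qquad f(x,0)=0,$$
is Lipschitz on $\bar D\times[0,1]$.

For $y\in R^2$, put $\delta=\min\{y_1^2,1\}$ and $t=\operatorname{med}(0,y_2,1)$. Consider the equation
$$\Delta u=\operatorname{med}\big(-\delta,\ \Delta u-d\,\partial_2^2u+d\,\delta f(x,t),\ \delta\big).\tag{12}$$
The right side is Lipschitz, is bounded by $\delta$, and is unchanged when a multiple of $I$ is added to the Hessian. Thus (12) is an elliptic constraint with $A=0$ and $\kappa=0$.

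**Lemma 6.1.** The only solution of (12) in $W$ is $u=\delta e_t$.

**Proof.** The equation is equivalent to
$$\operatorname{med}\big(\Delta u-\delta,\ d(\partial_2^2u-\delta f),\ \Delta u+\delta\big)=0,$$
which $\delta e_t$ satisfies. The difference of two distinct solutions would lie in $K_2$. By Lemma 3.1, its Hessian would be definite on a set of positive measure. On that set, all three entries of the median for one solution would be strictly larger than the corresponding entries for the other. The two medians could not both vanish. ∎

Put $a(t)=\int_D\psi\,|\Box e_t|$. This function is continuous on $(0,1]$. It is positive there, since the Fourier transform shows that a compactly supported solution of $\Box e=0$ vanishes. Moreover,
$$\Box e_t=-\chi\cos(x_1/t)+O(t),$$
so $a(t)\to(2/\pi)\int\psi|\chi|>0$ as $t\downarrow0$. Hence
$$a(0)=0,\qquad a_0=\inf_{0<t\le1}a(t)>0.$$
By the Cauchy–Schwarz inequality, $a_1=\inf_{0<t\le1}\int(\Box e_t)^2$ is also positive.

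In both examples we take $S_0=\Omega_0=\{y_1>0\}$ and $S_2=\Omega_2=Y=R^2$.

*Part (a).* Let $c=a_0/(2\int\psi)$. Adjoin to (12) the equation
$$\Delta v=\min\{|\Box u|,\delta\}-c\,\delta,\qquad v\in W.\tag{13}$$
Its right side is also Lipschitz, is bounded by a multiple of $\delta$, and involves only the trace-free Hessian of $u$. Let $S_1=\Omega_1$ be the kernel of $\varphi_1=y_2-\int_Dv$.

Green's formula gives $-\int v=\int\psi\,\Delta v$. By Lemma 6.1, every solution of (12)–(13) therefore satisfies
$$\varphi_1=y_2+\delta\,\big(a(t)-a_0/2\big).$$
If $y_1\ne0$, this number is positive for $y_2>0$ and negative for $y_2\le0$. Thus (i) holds, and (ii)–(v) are clear.

Here $\Omega_*=Y\times\{0\}$. In a separation, we would have $\omega_0=\lambda_0y_1$, $\omega_1=\lambda_1\varphi_1$, and $\omega_2=0$, while $\omega_*$ would vanish on $Y\times\{0\}$. Restricting their sum to $Y\times\{0\}$ gives $\lambda_0=\lambda_1=0$. All four functionals then vanish, so (3) is not separated.

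*Part (b).* Keep only equation (12), and put
$$\varphi_1(y,u)=y_2+\int_D(\Box u)^2-\tfrac12a_1y_1^4.$$
Since $p>2$, this is a continuous polynomial on $X$. Its derivative at $0$ is $y_2$. Let $S_1=\{\varphi_1=0,\ |y_1|<1\}$ and $\Omega_1=\{y_2=0\}$. On $S_*$, when $0<|y_1|<1$,
$$\varphi_1=y_2+y_1^4\Big(\int_D(\Box e_t)^2-\tfrac12a_1\Big).$$
This is again positive for $y_2>0$ and negative for $y_2\le0$. Hypotheses (i)–(iv) hold, and separation fails as in part (a). ∎

**Remark 6.1.** For $n=1$, Theorem 2.3 and Lemma 5.1 show that $\Omega_*$ is always a $1$-convex approximation to $S_*$ in $X$. For equation (12) it is not a $2$-convex approximation, since otherwise Theorem 2.1 of Ref. 1 would separate $\Omega_0,\Omega_1,\Omega_*$ in part (b). The best general order of approximation is therefore exactly $1$, although Theorem 2.1 above allows any finite number of weakly continuous equalities.

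## 7. Abstract Maximum Principle

Let $S_*$ be an elliptic constraint with one equation, and let $L\subset Y$. Consider the problem of minimizing $\varphi_0(y,u)$ subject to
$$\varphi_i\le0\ \ (-\mu\le i<0),\qquad\varphi_i=0\ \ (1\le i\le m),\qquad y\in L,\qquad(y,u)\in S_*.$$
Assume that each $\varphi_i$ has a Fréchet derivative $h_i$ at $0$, that $\varphi_1,\dots,\varphi_m$ satisfy (v), and that $L$ has an $(m+1)$-convex approximation $\Omega_{m+1}$.

**Corollary 7.1.** If $0$ is an optimal solution, then there exist $\lambda=(\lambda_{-\mu},\dots,\lambda_m)\ne0$ and $z\in L^{p/(p-1)}(D)$ such that $\lambda_i\le0$ for $i\le0$, $\lambda_i\varphi_i(0)=0$ for $i<0$, and
$$\sum_i\lambda_ih_i(y,u)+\int_Dz\,(\Delta u-Ay)\le0\qquad\text{for all }y\in\Omega_{m+1},\ u\in W.$$

**Proof.** Give each inactive inequality the multiplier $0$, the set $S_i=\{\varphi_i\le0\}$, and the interior convex approximation $X$. If one of the remaining $h_i$ vanishes, take $\lambda_i=-1$ and all other multipliers zero.

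Otherwise, put $S_i=\{\varphi_i<\varphi_i(0)\}$ and $\Omega_i=\{h_i<0\}$ for the remaining $i\le0$. Put $S_i=\{\varphi_i=0\}$ and $\Omega_i=\ker h_i$ for $1\le i\le m$, and $S_{m+1}=L$. Theorem 2.1 gives a separation in which $\omega_i=\lambda_ih_i$, with the stated signs.

The functional $\omega_*$ vanishes on $\Omega_*$, so it equals $\int z(\Delta u-Ay)$ for some $z\in L^{p/(p-1)}$. The required inequality expresses that $\omega_{m+1}\ge0$ on $\Omega_{m+1}\times W$. If $\lambda=0$, it forces $z=0$, and then all the functionals vanish, which is impossible. ∎

With the objective $\varphi_0=-y_1$, the example in Theorem 2.2(a) shows that the corollary is false for two equations. This happens although the derivative of the full system of equality constraints is surjective.
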